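# An Entropy Barrier for Swendsen-Wang Cuts under Any Fixed Edge Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Swendsen-Wang cut algorithm of Barbu and Zhu samples any posterior on graph partitions, and it remains valid however its edge probabilities are chosen. We ask what the best choice can achieve. The graph and its edge probabilities may be designed with full knowledge of the posterior, provided they do not depend on the current state. We prove three results for $n$ vertices. 1) *Square-root law*: In equilibrium, a step that clusters $k$ vertices and chooses among $L$ colors typically changes the log-posterior by $O(\sqrt k+\log L)$. 2) *Splitting*: Suppose half of the posterior mass is on the one-region partition and half on two-region partitions with min-entropy $h$. If one component is recolored per step, the best expected wait for a split is at least of order $n^{-3/2}\exp(ch/\log^2 n)$, with $c>0$ absolute. Always proposing the most probable split achieves $e^h$. 3) *Optimal design*: Consider single-component moves between two equally weighted product modes that one vertex tells apart, with nonzero marginals bounded below. We find the exact exponent of the best switching probability, and show that a star graph attains it. The main tool is an inequality for the probability that an arbitrary weighted random graph is connected.

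**Index Terms**—Swendsen-Wang cuts, split and merge, relaxation time, entropy, network reliability, Chernoff information.

## 1 Introduction

Samplers for segmentation and clustering must often decide whether a set of elements forms one region or two. The two explanations may be equally probable and yet very different in kind. There is one way to keep a region whole, while there may be exponentially many plausible ways to divide it.

The Swendsen-Wang cut (SWC) algorithm of Barbu and Zhu [2] was designed for such moves. Like the Swendsen-Wang (SW) method [16], it opens edges at random and recolors a connected component. Unlike SW, it allows an arbitrary posterior and an arbitrary probability $q_e$ on each edge. The probability of forming the component is hard to compute, but it cancels from the acceptance ratio except for a product over the cut. The $q_e$ are meant to be computed from the data, and related samplers also treat them as tuning parameters [18].

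In this paper, we ask how much can be gained from a perfect choice of the $q_e$. We show that the cancellation which makes SWC practical also makes it nearly conserve entropy, whatever the choice. The argument has three parts.

1. *Balance*. A large change in the log-posterior must be paid for by a difference between the weights of the cuts before and after the move.
2. *Predictability*. The weight of a component's cut is close to a number determined by the edges *inside* the component. These edges are the same before and after the move, so the two cut weights are close.
3. *Contraction*. The prediction error is of order at most the square root of the component's size. If the component is likely to be connected, most of it can be contracted first, and the error is much smaller.

We make three contributions. First, we bound the relaxation time from below by the variance of the log-posterior, for every posterior and every fixed choice of edge probabilities (Theorem 2). Second, for single-component moves, we give a bound in which the number of vertices enters the exponent only through a logarithm (Theorem 3). It therefore applies to the uncertain boundary between two large regions. Third, for two product modes distinguished by one vertex, we optimize over all graphs and edge probabilities, to leading exponential order (Theorem 4).

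The closest earlier results are the bound of Li and Sokal [10] for SW on the Potts model and the bound of Caracciolo, Pelissetto, and Sokal [4] for Metropolis algorithms. Each concerns a given proposal. We know of no earlier bound of this kind that survives optimization over the graph and its weights. One gap remains: the exponent in our splitting bound loses two logarithms, and we show only that one is necessary.

The paper is organized as follows. Section 2 defines the chains. Section 3 gives a motivating example and reviews known bounds. Section 4 contains the theorems, Section 5 applies them, and Section 6 discusses their scope. Two proofs are placed in the appendices.

## 2 Formulation

### 2.1 Posterior, Energy, and Speed

Let $V$ be a set of $n\ge2$ vertices. The states are either the labelings of $V$ by $Q$ colors, or the partitions of $V$, whose regions we also call colors. Regions need not be connected. Let $p$ be any probability on the states, and write
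$$U(x)=-\log p(x).$$
We call $U$ the energy. Its mean is the entropy of $p$. The *min-entropy* of a distribution $\mu$ is $-\log\max_x\mu(x)$. Logarithms are natural.

Throughout, $X\sim p$ is an equilibrium state and $Y$ is the state one step later. The relaxation time of a reversible chain is
$$\tau=\sup_f\frac{\operatorname{Var}_p f}{\frac12\,\mathbb E\,(f(Y)-f(X))^2}.\tag{1}$$

### 2.2 Swendsen-Wang Cut Chains

Every pair $e$ of vertices has a probability $q_e\in[0,1]$ and a weight $J_e=-\log(1-q_e)$. Missing edges have $q_e=0$, so choosing $q$ includes choosing the graph. In state $x$, each edge whose ends have the same color is opened independently with probability $q_e$.

For $S\subseteq V$, let $R(S)$ be the probability that $S$ is connected when its internal edges are opened with these probabilities. If $S$ has a single color in $x$, its *cut* consists of the edges from $S$ to the other vertices of that color. Let $W(x,S)$ be the total weight of the cut. Then $S$ is a component with probability $R(S)e^{-W(x,S)}$.

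A step begins with a random *draw* $D$, of one of three types.

- **(a)** $D$ consists of all the components, with one selected uniformly. This is SWC-1 in [2].
- **(b)** $D$ consists of a uniform seed vertex and its component, which is selected. This is SWC-2 in [2].
- **(c)** For labelings only, $D$ consists of all the components, each with an independent uniform mark $j\in\mathbb Z_Q$. The proposal changes each component's color from $c$ to $j-c$ modulo $Q$.

In each case, if the sets in $D$ are monochromatic in $x$, then
$$P(D\mid x)=\kappa(D)\,R(D)\,e^{-W(x,D)},\tag{2}$$
and otherwise $P(D\mid x)=0$. Here $R(D)$ is the product of $R(S)$ over the sets in $D$, and $W(x,D)$ is the weight of the union of their cuts. The factor $\kappa(D)$ depends on neither $x$ nor $q$. Put
$$r(D)=\sum_{S\in D}(|S|-1).$$
Making the draw requires visiting more than $r(D)$ vertices.

The chain then moves to $y$ with some probability $g(y\mid x,D)$. In types (a) and (b), it may recolor the selected component. In type (c), it accepts or rejects the whole proposal. Let $L$ bound the number of possible outcomes, including $x$. We can take $L=Q$ for labelings, $L=n$ for partitions, and $L=2$ in type (c).

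We call this an *SWC chain* if
$$F(x,D,y)=p(x)\,P(D\mid x)\,g(y\mid x,D)\quad\text{is symmetric in }x,y.\tag{3}$$
The acceptance rule of [2, Theorem 2] satisfies (3) for every color proposal. So does the generalized Gibbs sampler SWC-3 of [2, Theorem 3]. The original SW method is of type (c).

Types (a) and (b) are *single-component* chains. For these, let $F_S(x,y)$ be the sum of $F(x,D,y)$ over the draws that select $S$. It is symmetric in $x,y$, and
$$\sum_yF_S(x,y)\le p(x)\,R(S)\,e^{-W(x,S)}.\tag{4}$$

When bounding the probabilities of moves from above, we may assume that all $q_e<1$. Indeed, multiplying $q$ by $1-\eta$ and the off-diagonal part of $F$ by $(1-\eta)^{n^2}$ gives another SWC chain, and we can let $\eta\to0$. By averaging, our bounds also cover a $q$ drawn afresh at each step, independently of the state.

## 3 A Perfect Proposal, and the Known Bounds

### 3.1 The Difficulty of Splitting a Region

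Take a star with hub $o$ and $m=n-1$ leaves. Put half of the posterior mass on the state $x_0$ in which every vertex has color 1. Spread the other half uniformly over the $2^m$ two-color states in which $o$ has color 2.

The choice $q_e=1/2$ looks ideal. Starting from $x_0$, recoloring the component of $o$ gives an *exact* sample from the second mode. But if this component contains $j$ leaves, the reverse move must collect all of them. The acceptance probability is therefore $2^{-j}$, whose mean is $(3/4)^m$.

Raising $q_e$ helps the merge and harms the split. One might hope to escape this conflict with a better graph. Theorem 4 will show that no graph does better than about $0.872^m$.

### 3.2 Earlier Bounds and Their Limitations

Li and Sokal [10] bounded the relaxation time of SW from below by a multiple of the specific heat. Gore and Jerrum [8] proved slow mixing at the first-order transition of the Potts model on the complete graph. The sharp exponential orders were found in [7] for that graph and in [3] for the torus with many colors. Recent work includes optimal mixing for bounded-degree Ising ferromagnets in a field [5] and a polynomial lower bound on some cubic graphs [12]. These results concern Ising and Potts models with the matching value of $q_e$.

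Caracciolo, Pelissetto, and Sokal [4] allow any target. They show that if the proposal is reversible for $p_0$, then $\log(p/p_0)$ changes by $O(1)$ per step in mean square. They apply this to SW proposals, for which $p_0$ is the Potts model defined by $q$. Their observable thus changes with $q$, and it vanishes when $p_0=p$.

Wang and Russell [17] observed that pairing informed splits with informed merges can give poor acceptance rates. Our results give a quantitative obstruction of this kind for the whole SWC family.

## 4 Conservation of Entropy by Swendsen-Wang Cuts

### 4.1 The Probability of Being Connected

We write $R_\lambda$ and $P_\lambda$ for $R$ and $P$ when every weight is multiplied by $\lambda>0$. Thus $P_\lambda(D\mid x)=\kappa(D)R_\lambda(D)e^{-\lambda W(x,D)}$ on the draws compatible with $x$. The first theorem limits how sharply $\log R_\lambda$ can bend.

**Theorem 1.** *Let $S$ have $k\ge2$ vertices and finite weights, with $R(S)=e^{-\phi}>0$. For $0\le s<\epsilon\le1$,*
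$$\frac{R_{1+s}(S)\,R_{1-s}(S)}{R(S)^2}\ \ge\ \Big(1-\frac{s^2}{\epsilon^2}\Big)^{M},\qquad M=\phi^{\,1-\sqrt\epsilon}\,(k-1)^{\sqrt\epsilon}.\tag{5}$$

**Proof.** See Appendix A. □

For a single vertex, the left side equals 1. For $\epsilon=1$, the exponent is $k-1$. Small values of $\epsilon$ replace it by roughly $\phi$.

For example, suppose $k\ge3$ and $R(S)\ge1/2$. Taking $\epsilon=1/\log^2k$ and $s=\epsilon/2$ gives $R_{1-s}(S)\ge\frac14(\frac34)^e>\frac19$. So no weighted graph has a connectivity threshold of relative width much below $1/\log^2k$.

### 4.2 The Square-Root Law

**Theorem 2.** *For any SWC chain, let $\Delta=U(Y)-U(X)$ and $\bar r=\mathbb E\,r(D)$. Then*
$$\mathbb E\Delta^2\le4\big(\sqrt{\bar r}+\log L+2\big)^2,\qquad \tau\ge\frac{\operatorname{Var}_pU}{2\big(\sqrt{\bar r}+\log L+2\big)^2}.\tag{6}$$
*Moreover, for all $k\ge0$ and $t>0$,*
$$\Pr\big(\Delta\ge t+\log L,\ r(D)\le k\big)\le\exp\Big(-\frac{t^2}{12(k+t)}\Big).\tag{7}$$

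**Proof.** Let $\psi(D)$ be the derivative of $\log R_\lambda(D)$ at $\lambda=1$. By (5) with $\epsilon=1$ and $s\to0$, the second derivative there is at least $-r(D)$. Differentiate $\sum_DP_\lambda(D\mid x)=1$ twice at $\lambda=1$, and average over $x$. This gives
$$\mathbb E\big(W(X,D)-\psi(D)\big)^2=-\,\mathbb E\,\partial_\lambda^2\log R_\lambda(D)\big|_{\lambda=1}\le\bar r.\tag{8}$$
By (3), the same bound holds with $Y$ in place of $X$.

Put $u=-\log g(Y\mid X,D)$ and $u'=-\log g(X\mid Y,D)$. Taking logarithms in (3) gives
$$\Delta=W(X,D)-W(Y,D)+u-u'.$$
There are at most $L$ outcomes, so $\Pr(u>t)\le\min(1,Le^{-t})$. Hence $\mathbb Eu^2\le(\log L+2)^2$, and $u'$ has the same law as $u$. The triangle inequality in $L^2$ gives the first bound in (6). The second follows from (1) with $f=U$.

For the tail bound, fix $0\le s<1$ and set
$$\rho_s(D)=\frac{\sqrt{R_{1+s}(D)R_{1-s}(D)}}{R(D)}.$$
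Write $F(x,D,y)=F(x,D,y)^{(1-s)/2}F(y,D,x)^{(1+s)/2}$ and substitute (2). Whenever $F(x,D,y)>0$, we obtain
$$\begin{aligned}F(x,D,y)\,e^{s(U(y)-U(x))/2}\rho_s(D)
={}&\sqrt{p(x)P_{1-s}(D\mid x)\,g(y\mid x,D)^{1-s}}\\
&\times\sqrt{p(y)P_{1+s}(D\mid y)\,g(x\mid y,D)^{1+s}}\;e^{s(U(y)-U(x))}.\end{aligned}$$
Divide by the last factor, sum over $(x,D,y)$, and apply the Cauchy-Schwarz inequality. Each $P_\lambda$ is a probability. Over at most $L$ outcomes, $\sum g^{1-s}\le L^s$ and $\sum g^{1+s}\le1$. Therefore $\mathbb E[e^{-s\Delta/2}\rho_s(D)]\le L^{s/2}$. Since $(\Delta,D)$ and $(-\Delta,D)$ have the same law,
$$\mathbb E\big[e^{s\Delta/2}\rho_s(D)\big]\le L^{s/2}.\tag{9}$$

If $s\le1/2$ and $r(D)\le k$, Theorem 1 gives $\rho_s(D)\ge(1-s^2)^{k/2}\ge e^{-2ks^2/3}$. The probability in (7) is thus at most $\exp(-st/2+2ks^2/3)$. Take $s=t/(2(k+t))$ and use $ks\le t/2$. □

Equation (8) is an information identity in the spirit of the cluster fluctuation estimate of Aizenman, Kesten, and Newman [1]. Its right side counts vertices rather than edges and contains no weights. This is what makes the theorem uniform in $q$.

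The square root cannot be improved. Take the Ising model on a star whose matching edge probability is $1/2$. Flipping the hub's component changes $U$ by $\log2$ times a sum of independent signs, one for each leaf outside the component. There are about $2n/3$ such leaves.

### 4.3 A Bound in Terms of the Energy Itself

A rough boundary in an image of $n$ pixels may carry entropy of order only $\sqrt n$. Theorem 2 does not forbid a jump of that size. The next theorem does.

**Theorem 3.** *Let $0\le a<b$, and put*
$$\ell=\max\{1,\,4\log(n/b)\},\qquad\delta=(b-a)/\ell^2.$$
*Every single-component SWC chain satisfies*
$$\Pr\big(U(X)\le a,\ U(Y)\ge b\big)\le2n\sqrt L\,\exp\Big(-\frac{\delta^2}{32(a+\delta)}\Big).\tag{10}$$

Since $\delta^2/(a+\delta)\ge(\sqrt b-\sqrt a)^2/\ell^4$, jumps of $\sqrt U$ beyond a power of $\log(nL)$ are rare.

**Proof.** Let $\Phi=a+\delta$. We divide the moves according to the selected component $S$.

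First, suppose $R(S)<e^{-\Phi}$. By symmetry and (4), $F_S(x,y)\le p(y)e^{-\Phi}$. At most $e^a$ states have $U(x)\le a$.

For given $x\ne y$, there are at most two possible sets $S$. For labelings, $S$ is the set where $x$ and $y$ differ. For partitions, the pairs that share a region in exactly one of $x,y$ form a complete bipartite graph, and $S$ is one of its sides. These moves therefore have total probability at most $2e^{a-\Phi}=2e^{-\delta}$.

Second, suppose $R(S)\ge e^{-\Phi}$ and the chain is of type (b). We have $\Phi\ge b/\ell^2$ and $e^\ell/\ell^2\ge e^{\ell/4}\ge n/b$, so $n\le e^\ell\Phi$. Apply Theorem 1 with $\epsilon=\ell^{-2}$. Its exponent satisfies
$$M\le\Phi\,(n/\Phi)^{1/\ell}\le e\Phi.$$
Set $z=\delta/(8\Phi)\le1/8$ and $s=z\epsilon$. Then
$$\rho_s(D)\ge(1-z^2)^{e\Phi/2}\ge e^{-2\Phi z^2}.$$
Since $s(b-a)=z\delta$, inequality (9) bounds the probability of these moves by
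$$\sqrt L\,\exp\big(-z\delta/2+2\Phi z^2\big)=\sqrt L\,\exp\big(-\delta^2/(32\Phi)\big).$$

For type (a), assign the flow $F_S(x,y)/(n|S|)$ to each seed $v\in S$ when $x\ne y$, and hold otherwise. By (4), this defines a chain of type (b) in which every move is exactly $n$ times less likely. The preceding bound thus holds with an extra factor $n$. Adding the two cases gives (10). □

### 4.4 Optimal Edge Probabilities between Product Modes

We now consider a case in which the optimization over $q$ can be carried out. The states are labelings, and
$$p=\tfrac12(\mu+\mu'),\qquad\mu=\bigotimes_v\mu_v,\qquad\mu'=\bigotimes_v\mu'_v.$$
We assume that one vertex $o$ always has color 1 under $\mu$ and color 2 under $\mu'$. It acts as a model indicator. The *switching probability* of a chain is $\Gamma=\Pr(Y_o=2\mid X_o=1)$.

For $v\ne o$ and $\theta\in[0,1]$, define two distributions on $\{*,1,\dots,Q\}$:
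$$\begin{aligned}A_{v,\theta}&=\big((1-\theta)\mu_v(1),\ \theta\mu_v(1),\ \mu_v(2),\ \mu_v(3),\dots\big),\\
B_{v,\theta}&=\big((1-\theta)\mu'_v(2),\ \mu'_v(1),\ \theta\mu'_v(2),\ \mu'_v(3),\dots\big).\end{aligned}$$
They describe a leaf joined to $o$ with edge probability $1-\theta$, in the two modes. The symbol $*$ means that the leaf belongs to the component of $o$. Put
$$Z_v(\alpha,\theta)=\sum_cA_{v,\theta}(c)^\alpha B_{v,\theta}(c)^{1-\alpha},\qquad\Gamma^*=\inf_{0<\alpha<1}\ \prod_{v\ne o}\ \max_{0\le\theta\le1}Z_v(\alpha,\theta).\tag{11}$$

**Theorem 4.** *In this setting, every single-component SWC chain, on any graph, has $\Gamma\le\Gamma^*$. If all nonzero values of the $\mu_v$ and $\mu'_v$ are at least $\eta$, then some chain of type (b) on the star centered at $o$ has*
$$\Gamma\ge\frac{\Gamma^*}{en}\exp\big(-\sqrt n\,\log(2n/\eta)\big).\tag{12}$$

**Proof.** See Appendix B. □

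## 5 Applications: Splitting and Coexistence

### 5.1 Splitting a Region with an Uncertain Boundary

Let $x_0$ be the partition with one region. Let $\mu$ be any distribution on two-region partitions, with min-entropy $h$. Suppose $p$ gives mass $1/2$ to $x_0$ and distributes the rest according to $\mu$. Let $T^*$ be the infimum of the expected time to leave $x_0$, over all graphs, edge probabilities, and single-component SWC chains.

**Corollary 1.** *With $\ell=\max\{1,4\log(n/(h+\log2))\}$,*
$$\frac{1}{5n^{3/2}}\exp\Big(\frac{h}{32\ell^2}\Big)\ \le\ T^*\ \le\ e^h.\tag{13}$$

**Proof.** A chain with expected waiting time $T$ has $\Pr(X=x_0,Y\ne x_0)=1/(2T)$. Apply Theorem 3 with $a=\log2$, $b=h+\log2$, and $L=n$. The lower bound follows from $\delta^2/(a+\delta)\ge\delta-a$.

For the upper bound, take the most probable split. Put $q_e=1$ within each of its regions and $q_e=0$ between them. From $x_0$, always propose this split, and from the split, always propose the merge. The split is accepted with probability $e^{-h}$. □

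Thus, up to polynomial factors and logarithms in the exponent, no design improves on guessing the most probable split. When $h$ is of order $n$, the optimal wait is $e^{\Theta(n)}$. When $h$ is of order $\sqrt n$, it is at least $\exp(c\sqrt n/\log^2n)$ for large $n$. By contrast, a Metropolis-Hastings move that proposes from $\mu$ and merges deterministically is always accepted.

One logarithm in (13) is necessary. Attach $m$ paths of $K\ge2$ edges to a hub, so that $n=mK+1$. Let $\mu$ be uniform on the $K^m$ splits obtained by cutting each path once and separating the hub's side $S$ from the rest. Then $h=m\log K$.

Take $q_e=1-1/K$ on the paths. Each such $S$ has $e^{-W(x_0,S)}=K^{-m}$ and $R(S)\ge e^{-m}$, and its split is always accepted. Counting only the steps whose seed is the hub gives
$$T^*\le ne^m=n\exp(h/\log K).$$
For large $K$, $\log K$ is comparable to $\log(n/h)$.

### 5.2 Modes of Equal Entropy

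Equal entropy does not guarantee fast switching. In Theorem 4, suppose $\mu_v=\nu$ and $\mu'_v=\nu'$ for all $v\ne o$. Then $\Gamma^*=\gamma^{n-1}$ for a constant $\gamma\le1$. By the equality case of Hölder's inequality, $\gamma=1$ exactly when $A_{v,\theta}=B_{v,\theta}$ for some $\theta$. Comparing entries leaves two cases:

1. $\nu'=\nu$.
2. $\nu'$ is $\nu$ with colors 1 and 2 exchanged, and $\nu(1)\ge\nu(2)$.

For every other fixed pair $\nu,\nu'$, single-component switching is exponentially slow on every graph.

In the example of Section 3.1,
$$\gamma=\inf_{0<\alpha<1}\ \max_{0\le\theta\le1}\ 2^{\alpha-1}(1-\theta+\theta^\alpha)\approx0.872.$$
Numerically, the optimum is at $\theta\approx0.19$. The best edge probability is therefore about $0.81$, although a leaf shares the hub's color with probability $1/2$ in the split mode.

### 5.3 Phase Coexistence and Unknown Proportions

**Corollary 2.** *Let $t>0$. Suppose $\{U\le a\}$ and $\{U\ge a+t+\log L\}$ each have probability at least $w$, and the remaining states have probability at most $\xi$. Then every SWC chain satisfies*
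$$\tau\ge\frac{w^2}{\xi+\exp\big(-t^2/(12(n+t))\big)}.$$

**Proof.** Use the indicator of $\{U\le a\}$ in (1). Its variance is at least $w^2$. The denominator in (1) equals $\Pr(U(X)\le a,\,U(Y)>a)$, which we bound by $\xi$ plus (7) with $k=n$. □

Consider the Potts model at its transition point on the torus of side $N$ in dimension $d\ge2$, with $Q$ large and fixed. Borgs, Chayes, and Tetali [3] show that the fraction of monochromatic edges lies between $1/3$ and $2/3$ with probability at most $e^{-cN^{d-1}}$ for large $N$. Each side of this interval has probability bounded below. Corollary 2 applies with $t$ of order $N^d$, and gives $\tau\ge e^{c'N^{d-1}}$. Their lower bound for SW therefore extends to all three types of SWC chain, including those with inhomogeneous or long-range edges.

Theorem 2 is also informative without a bottleneck. Let $p$ be the law of $n$ two-color labels that are independent given a uniformly distributed proportion. If $x$ has $k$ vertices of color 1, then
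$$U(x)=\log(n+1)+\log\binom nk,$$
and $k$ is uniform on $\{0,\dots,n\}$. By Stirling's formula, $\operatorname{Var}_pU$ is of order $n^2$. Hence $\tau(\bar r+1)\ge cn^2$. Every SWC chain must visit at least of order $n^2$ vertices per relaxation time, however large its components are.

## 6 Discussion

We have shown that well-chosen fixed edge probabilities cannot make SWC jump readily between comparably probable modes of very different entropy. The cause is that the forward and reverse moves share the factor $R(S)$.

Our results concern sampling in equilibrium. They do not limit a fast descent from a state of negligible probability, so they are consistent with the annealing experiments in [2]. Region parameters that are integrated out or refitted deterministically are covered, because $p$ is arbitrary. We do not cover edge probabilities that depend on the current state, or moves that also sample new model parameters. A sampler that uses different edge probabilities for splitting and merging also escapes our hypotheses, but it loses the cancellation.

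The main open question is whether $\ell^2$ can be replaced by a constant multiple of $\ell$ in Corollary 1. This would match the example in Section 5.1.

## Appendix A

**Proof of Theorem 1.** We first represent $R_\lambda$ as a Laplace transform, using Sellke's threshold construction for epidemics [13].

Let $H$ be a weighted graph with $N$ vertices, a root $o$, and weighted degrees $d_v$. Give each $v\ne o$ an independent exponential threshold $z_v$ of rate $\lambda$. Start from $A_0=\{o\}$, with $A_{-1}=\emptyset$. Obtain $A_{i+1}$ by adding to $A_i$ every $v$ with $z_v\le J(v,A_i)$, where $J(v,A)$ is the total weight from $v$ to $A$.

Given the past, the vertices outside $A_i$ join independently, with probabilities $1-e^{-\lambda J(v,A_i\setminus A_{i-1})}$. This is the law of a breadth-first exploration of the component of $o$. Hence
$$R_\lambda(H)=\lambda^{N-1}\int_{\mathcal Z}e^{-\lambda\sum_vz_v}\,dz,$$
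where $\mathcal Z$ is the set of thresholds for which every vertex joins. This set does not depend on $\lambda$, so the Cauchy-Schwarz inequality gives, for $0\le s<\lambda$,
$$R_{\lambda+s}(H)\,R_{\lambda-s}(H)\ge(1-s^2/\lambda^2)^{N-1}R_\lambda(H)^2.\tag{14}$$
Also $\mathcal Z\subseteq\prod_{v\ne o}[0,d_v]$. This gives $R_\lambda(H)\le\prod_{v\ne o}(1-e^{-\lambda d_v})$, a classical type of bound [11]. In particular,
$$-\log R_\lambda(H)\ge\sum_{v\ne o}e^{-\lambda d_v}.\tag{15}$$

Next we contract most of $S$, using the random contraction process of [6], [9]. Open each edge $e$ of $S$ at an independent exponential time of rate $J_e$. Let $H_t$ be the graph obtained by contracting the edges open at time $t$, deleting loops, and adding parallel weights. Let $N_t$ be its number of vertices. Its root $o$ is the class of a fixed vertex of $S$. By the Markov property,
$$R_{t+u}(S)=\mathbb E\,R_u(H_t).\tag{16}$$

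Let $\hat{\mathbb E}$ denote expectation conditional on $N_1=1$. For $t<1$, the conditional law of $H_t$ has the positive density $R_{1-t}(H_t)/R(S)$ with respect to its original law. Define
$$m(t)=\hat{\mathbb E}(N_t-1),\qquad d(t)=\hat{\mathbb E}\sum_{v\ne o}d_v(H_t).$$
The process has finitely many states, and $m$ is smooth and positive on $[0,1)$.

Under the conditioning, an edge $e$ of $H_t$ is contracted at rate
$$J_e\,\frac{R_{1-t}(H_t/e)}{R_{1-t}(H_t)}\ge J_e,$$
because contraction cannot lower the probability of being connected. Each contraction removes one vertex, and the total weight is half the sum of the degrees. Therefore
$$-m'(t)\ge d(t)/2.\tag{17}$$

On the other hand, $\hat{\mathbb E}[1/R_{1-t}(H_t)]=e^\phi$. Apply Jensen's inequality, then (15), then Jensen's inequality for the measure $\hat{\mathbb E}\sum_{v\ne o}$, whose total mass is $m(t)$. We get
$$\phi\ \ge\ \hat{\mathbb E}\big[-\log R_{1-t}(H_t)\big]\ \ge\ \hat{\mathbb E}\sum_{v\ne o}e^{-(1-t)d_v}\ \ge\ m(t)\,e^{-(1-t)d(t)/m(t)}.\tag{18}$$

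Let $f(t)=\log(m(t)/\phi)$. By (17) and (18), $f\le-2(1-t)f'$. Equivalently, $f(t)/\sqrt{1-t}$ is nonincreasing. Since $m(0)=k-1$, it follows that
$$m(1-\epsilon)\le\phi\,\big((k-1)/\phi\big)^{\sqrt\epsilon}=M.\tag{19}$$

Finally, put $H=H_{1-\epsilon}$. We apply (16) with the Cauchy-Schwarz inequality, then (14), then Jensen's inequality with (19):
$$\begin{aligned}\sqrt{R_{1+s}(S)R_{1-s}(S)}&\ge\mathbb E\sqrt{R_{\epsilon+s}(H)R_{\epsilon-s}(H)}\\
&\ge R(S)\,\hat{\mathbb E}\,(1-s^2/\epsilon^2)^{(N_{1-\epsilon}-1)/2}\\
&\ge R(S)\,(1-s^2/\epsilon^2)^{M/2}.\end{aligned}$$
Squaring gives (5). □

## Appendix B

**Proof of Theorem 4.** *Upper bound.* A switch recolors a set $S\ni o$ from 1 to 2. Write $x$ and $y$ for the states before and after, and $z$ for their common labeling outside $S$. By (4) and symmetry,
$$\Gamma\le\sum_{S\ni o}R(S)\sum_z\min\big\{\mu(x)e^{-W(x,S)},\ \mu'(y)e^{-W(y,S)}\big\}.\tag{20}$$

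Fix $0<\alpha<1$ and use $\min(A,B)\le A^\alpha B^{1-\alpha}$. Set
$$\theta_v(S)=\prod_{u\in S}(1-q_{uv}),\qquad a_v=\mu_v(1)^\alpha\mu'_v(2)^{1-\alpha}.$$
The sum over $z$ factorizes, and
$$\Gamma\le\sum_{S\ni o}R(S)\prod_{v\in S\setminus\{o\}}a_v\ \prod_{v\notin S}\Big[Z_v\big(\alpha,\theta_v(S)\big)-\big(1-\theta_v(S)\big)a_v\Big].$$

Let $M_v=\max_\theta Z_v(\alpha,\theta)$. Taking $\theta=0$ shows that $M_v\ge a_v$. If some $M_v$ is zero, every term above vanishes. Otherwise put $t_v=a_v/M_v\in[0,1]$. Then
$$\Gamma\le\prod_{v\ne o}M_v\cdot\sum_{S\ni o}R(S)\prod_{v\in S\setminus\{o\}}t_v\ \prod_{v\notin S}\big(1-t_v+t_v\theta_v(S)\big).$$

The last sum equals 1. To see this, keep each vertex $v\ne o$ independently with probability $t_v$, keep $o$, and open the edges between kept vertices with probabilities $q_e$. The term indexed by $S$ is the probability that $S$ is the component of $o$. Taking the infimum over $\alpha$ gives $\Gamma\le\Gamma^*$.

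*Lower bound.* We may assume $\Gamma^*>0$. On the star, set $q_{ov}=1-\theta_v$. Propose to exchange colors 1 and 2 on the selected component, and use the Metropolis acceptance rule. The seed lies in a given $S$ with probability at least $1/n$, in both directions. So $\Gamma$ is at least $1/n$ times the right side of (20), that is,
$$\Gamma\ge\frac1n\sum\min(A,B),\qquad A=\bigotimes_{v\ne o}A_{v,\theta_v},\quad B=\bigotimes_{v\ne o}B_{v,\theta_v}.\tag{21}$$

Restrict each $\theta_v$ to $[\frac1{2n},1-\frac1{2n}]$. The map $\theta\mapsto(1-\frac1n)\theta+\frac1{2n}$ takes $[0,1]$ into this interval. It leaves each entry of $A_{v,\theta}$ and $B_{v,\theta}$ at least $1-\frac1n$ times its old value. The restriction thus reduces the product in (11) by a factor of at most $e$.

On the restricted range, the supports do not depend on $\theta$. They intersect because $\Gamma^*>0$. Extend $Z_v$ to $\alpha\in[0,1]$ by continuity, and put
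$$\Psi(\alpha,\theta)=\sum_{v\ne o}\log Z_v(\alpha,\theta_v).$$
This function is continuous and convex in $\alpha$. It is concave in $\theta$, since each $Z_v$ is a nonnegative combination of $1$, $1-\theta_v$, $\theta_v^\alpha$, and $\theta_v^{1-\alpha}$. A continuous convex-concave function on a product of compact convex sets has a saddle point [15]. Fix one. At this point $e^\Psi\ge\Gamma^*/e$, and $\alpha$ minimizes $\Psi(\cdot,\theta)$.

We finish with the tilting argument of Shannon, Gallager, and Berlekamp [14]. On the common support, let $T=e^{-\Psi}A^\alpha B^{1-\alpha}$ and $\Lambda=\log(A/B)$. Then $T$ is a product probability, and
$$\sum\min(A,B)=e^\Psi\,\mathbb E_T\min\big\{e^{(1-\alpha)\Lambda},e^{-\alpha\Lambda}\big\}.$$
We have $\mathbb E_T\Lambda=\partial_\alpha\Psi$. Since $\alpha$ is a minimizer on $[0,1]$, both $(1-\alpha)\mathbb E_T\Lambda$ and $-\alpha\mathbb E_T\Lambda$ are nonnegative. The minimum inside the expectation is therefore at least $e^{-|\Lambda-\mathbb E_T\Lambda|}$.

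Under $T$, the variable $\Lambda$ is a sum of $n-1$ independent terms, each of absolute value at most $\log(2n/\eta)$. By Jensen's inequality,
$$\sum\min(A,B)\ge e^{\Psi}\exp\big(-\sqrt{\operatorname{Var}_T\Lambda}\big)\ge\frac{\Gamma^*}{e}\exp\big(-\sqrt n\,\log(2n/\eta)\big).$$
Together with (21), this proves (12). □
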